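# Mutual Information of On–Off Poisson Channels without Dark Current: Two States Are Optimal at Equilibrium, and Dissipation Bounds the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A promoter that switches transcription on and off is the input of a Poisson channel. Its mutual information (MI) can be computed for small models, but it is not known which model transmits the most for given mean ON and OFF times. We settle this question for promoters at thermodynamic equilibrium and bound the gain away from it.

Let the input be a binary function of a stationary finite Markov chain, with ON probability $p$ and switching frequency $\nu$. Let $\sigma$ be the entropy production rate of the transitions that leave the input unchanged. Without dark current or feedback, the MI over any duration is at most that of the two-state telegraph input with the same $p$ and switching frequency $\nu+\sigma/4$. In particular, under detailed balance no number of hidden states improves on the telegraph input. The constant $1/4$ is optimal for all $p$ and $\nu$: three-state promoters meet the bound on the mutual information rate (MIR) up to $O(\sigma^2)$.

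For inputs with intermediate activities, we give a necessary and sufficient condition for the telegraph input to maximize the MIR at equilibrium. For binary inputs we also prove the MIR bound, with the symmetric telegraph input as reference, for a symmetric two-output Poisson channel with dark current and for the white Gaussian channel.

## I. Introduction

The Poisson channel describes a signal that is read through discrete events, such as photons or transcripts. Under peak and average constraints, its capacity is approached by on–off inputs that switch infinitely fast [2], [3]. With speed constraints, mostly bounds are known [4], [5].

Motivated by gene expression, Sinzger, Gehri and Koeppl [6] constrained the mean ON and OFF times and optimized over two-state Markov inputs. They left multi-state inputs open. A numerical example in [7] showed that a three-state cycle can beat the two-state input with the same mean sojourn times, and [7] asks which sojourn laws are optimal. Gehri, Engelmann and Koeppl [1] then computed the MI of small multi-state models by Markov renewal theory. For renewal outputs they expressed the MIR through the entropy of the inter-arrival time. These methods treat one model at a time, and the filter grows with the number of states.

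The cycle in [7] is irreversible. We prove that, for on–off inputs without dark current, irreversibility is the only way to beat two states, and we bound what it can gain. Instead of solving the filtering problem of a given promoter, we evaluate its output under the renewal law of a two-state promoter. The result depends only on the probability of observing no event, for which we prove a comparison theorem. Bounding the MI by a mismatched output law is standard; see [5], [14] for the Poisson channel.

Entropy production alone does not bound the MIR [8], although it bounds the MI per symbol in certain slowly switched channels [9]. Nonequilibrium promoter models have been linked to information flow in [10]. The combination $\nu+\sigma/4$ appears in the bound of Dechant, Garnier-Brun and Sasa on the correlation time of a bounded observable of a diffusion [11]; see [12] for jump processes. Those results concern second moments, which do not determine the MI. Our estimate of the cost of a single transition is the one behind the thermodynamic uncertainty relation [13].

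### A. Definitions and problem statement

A *promoter* is a stationary irreducible Markov chain $Z$ on a finite set $E$, together with a non-constant activity $\chi:E\to[0,1]$. Denote the generator by $L$, the stationary law by $\pi$, and the fluxes by $J_{xy}=\pi_xL_{xy}$ for $x\ne y$. We write $\langle f,g\rangle=\sum_x\pi_xf_xg_x$, let $L^\dagger$ be the adjoint of $L$, and set
$$\mathcal E(f)=-\langle f,Lf\rangle=\tfrac12\sum_{x\ne y}J_{xy}(f_x-f_y)^2 .$$

The input is $X_t=\chi(Z_t)$. Given $Z$, the output $Y$ is a Poisson process with intensity $X$. Thus the peak rate fixes the unit of time, and $Y$ does not act back on $Z$. Put
$$p=\mathbb E[X_0],\qquad q=1-p,\qquad \nu=\mathcal E(\chi).$$
The promoter is *binary* if $\chi$ takes only the values $0$ (OFF) and $1$ (ON). Then $\nu$ is the mean number of OFF-to-ON switches per unit time, and the mean ON and OFF times are $p/\nu$ and $q/\nu$.

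The *internal entropy production* is
$$\sigma=\sum_{\{x,y\}:\,|\chi_x-\chi_y|<1}(J_{xy}-J_{yx})\ln\frac{J_{xy}}{J_{yx}} .$$
A term is $0$ if both fluxes vanish and $\infty$ if exactly one does. The sum over all pairs is the total entropy production $\sigma_{\rm tot}\ge\sigma$. For a binary promoter, $\sigma$ counts only ON–ON and OFF–OFF transitions. A promoter is at *equilibrium* if $J_{xy}=J_{yx}$ for all $x,y$.

We write $\phi(x)=x\ln x$, $\mathbb I_T=\mathbb I(X_{[0,T]};Y_{[0,T]})$ and $\bar{\mathbb I}=\lim_{T\to\infty}\mathbb I_T/T$. The limit exists by subadditivity. As in [6], the *capacity* of a class of inputs is the supremum of $\bar{\mathbb I}$ over that class. We seek the capacity for given $p$, $\nu$ and entropy production, with no restriction on the number of states.

### B. Outline

Sec. II compares the void probabilities of a promoter with those of a two-state promoter. Sec. III turns this comparison into the main bound and shows that its constant is optimal. Sec. IV treats intermediate activities and two symmetric channels with background noise. Sec. V applies the bound to transcriptional bursting. The proofs are in the appendix.

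## II. Comparison with the telegraph promoter

### A. The telegraph promoter

For $\kappa>0$, the *$(p,\kappa)$-telegraph* is the two-state promoter with ON rate $\kappa/q$ and OFF rate $\kappa/p$. It has mean $p$ and switching frequency $\kappa$. Set $\gamma=\kappa/(pq)$ and
$$P_\kappa(z)=z^2+(1+\gamma)z+p\gamma=(z+a)(z+b),\qquad 0<a<p<1<b .$$
Then $ab=\kappa/q$ and $(1-a)(b-1)=\kappa/p$. The output is a stationary renewal process with inter-arrival density
$$f_\kappa(t)=Ae^{-at}+(1-A)e^{-bt},\qquad A=\frac{a(b-1)}{b-a}\in(0,1).$$

Let $S_\kappa$ be the survival function, $\Lambda_\kappa=f_\kappa/S_\kappa$ the hazard function, and $\ell_\kappa=\ln f_\kappa$. The function $\ell_\kappa''$ is positive and decays exponentially. The hazard solves $\Lambda'=(\Lambda-a)(\Lambda-b)$ and decreases from $1$ to $a$.

Denote the MI and MIR of the telegraph by $C_T(p,\kappa)$ and $C(p,\kappa)$. Both are computed in [6]. For any binary promoter with a single ON state, $Y$ is a renewal process. If $f$ is its inter-arrival density and $h$ denotes differential entropy, the renewal formula of [1, Thm. 4] reads
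$$\bar{\mathbb I}=p\,\big(h(f)-1\big).\tag{1}$$
In particular, $C(p,\kappa)=p\,(h(f_\kappa)-1)$.

### B. Void probabilities

For a general promoter put $H=\operatorname{diag}(\chi)-L$ and
$$V(t)=\mathbb P(Y_t=0)=\mathbb E\,e^{-\int_0^tX_s\,ds}=\langle 1,e^{-tH}1\rangle .$$
Then $V(0)=1$ and $V'(0)=-p$. Let $V_\kappa$ be this function for the $(p,\kappa)$-telegraph, so that $S_\kappa=-V_\kappa'/p$ and $f_\kappa=V_\kappa''/p$.

**Lemma 1.** *Let $\sigma<\infty$, let $b>1$ be arbitrary, and put $N=\mathbb E[(b-X_0)^2]$. Then for all $t\ge0$,*
$$(\partial_t+b)^2V(t)\ \ge\ N\exp\Big(-\frac tN\Big(\mathbb E[X_0(b-X_0)^2]+\nu+\frac\sigma4\Big)\Big).$$

We apply the lemma with the fast decay rate $b$ of the telegraph. The operator $(\partial_t+b)^2$ then removes the fast mode of $V_\kappa$, and its inverse preserves positivity. Let $w=(te^{-at})*(te^{-bt})$, where $*$ is convolution on $[0,\infty)$.

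**Theorem 1.** *For every promoter, every finite $\kappa\ge\nu+\sigma/4$ and all $t\ge0$,*
$$V(t)-V_\kappa(t)\ \ge\ -\mathbb E\Big[X_0(1-X_0)\big(w'(t)+(2\gamma+1-X_0)\,w(t)\big)\Big].\tag{2}$$
*In particular, $V\ge V_\kappa$ for binary promoters.*

## III. Mutual information

The next identity does not require $Y$ to be a renewal process.

**Proposition 1.** *Take any promoter and any $\kappa>0$, and put $U=V-V_\kappa$. Let $D_T$ be the relative entropy of $Y_{[0,T]}$ with respect to the output of the $(p,\kappa)$-telegraph. Then*
$$\begin{aligned}\mathbb I_T={}&C_T(p,\kappa)+T\,\mathbb E\phi(X_0)-D_T-U(T)\ln\frac{V_\kappa(T)V_\kappa''(T)}{V_\kappa'(T)^2}\\&-\int_0^TU(t)\big[(T-t)\ell_\kappa''(t)-2(\ln\Lambda_\kappa)'(t)\big]\,dt .\end{aligned}\tag{3}$$
*With $\bar D=\lim_{T\to\infty} D_T/T\ge0$,*
$$\bar{\mathbb I}=C(p,\kappa)+\mathbb E\phi(X_0)-\bar D-\int_0^\infty U\ell_\kappa''\,dt.\tag{4}$$

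The logarithm and the bracket in (3) are positive, because $V_\kappa$ and $f_\kappa$ are strictly log-convex and $\Lambda_\kappa$ decreases. Together with Theorem 1, this gives the main result.

**Theorem 2.** *Every binary promoter with $\sigma<\infty$ satisfies*
$$\mathbb I_T\le C_T\Big(p,\ \nu+\frac\sigma4\Big)\quad\text{for all }T>0,\qquad\qquad \bar{\mathbb I}\le C\Big(p,\ \nu+\frac\sigma4\Big).$$
*Equality holds in any one of these inequalities if and only if $\sigma=0$ and $X$ is itself a telegraph process.*

**Corollary 1.** *The capacity of binary equilibrium promoters with mean ON time $p/\nu$ and mean OFF time $q/\nu$ is $p\,(h(f_\nu)-1)$. The telegraph law is the only input law that attains it.*

Hence, under any constraint on the two mean sojourn times, the two-parameter optimization in [6] gives the optimum over all binary equilibrium promoters.

Away from equilibrium, Theorem 2 determines the capacity to first order in the internal entropy production. Define
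$$B_0(p,\kappa)=\int_0^\infty w\,\ell_\kappa''\,dt>0,\qquad B_1(p,\kappa)=\int_0^\infty w'\,\ell_\kappa''\,dt .$$

**Theorem 3.** *We have $\partial_\kappa C(p,\kappa)=B_0(p,\kappa)$. Fix $p$ and $\nu$, and let $\mathcal C(s)$ be the capacity of binary promoters with these parameters and $\sigma\le s$. Then, as $s\downarrow0$,*
$$\mathcal C(s)=C\Big(p,\ \nu+\frac s4\Big)-O(s^2),$$
*and three states suffice to reach this value. If the constraint is $\sigma_{\rm tot}\le s$ instead, the gain over $C(p,\nu)$ is still of exact order $s$.*

So $1/4$ cannot be replaced by a smaller constant in Theorem 2, for any $p$ and $\nu$. Moreover, for all sojourn times, the telegraph ceases to be optimal as soon as any dissipation is allowed.

## IV. Graded inputs and background noise

### A. Graded promoters

We now allow all activities in $[0,1]$, which includes leaky promoters. Then $2\nu$ is the mean rate of quadratic variation of $X$. Consider the following condition on $(p,\kappa)$:
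$$B_1+(2\gamma+1-x)B_0\ \le\ \frac{-\ln x}{1-x}\qquad\text{for all }x\in(0,1).\tag{G}$$

**Theorem 4.**

*(a) If (G) holds, every promoter with mean $p$ and $\nu+\sigma/4\le\kappa$ satisfies $\bar{\mathbb I}\le C(p,\kappa)$.*

*(b) If (G) fails, some three-state equilibrium promoter with mean $p$ and $\nu=\kappa$ has $\bar{\mathbb I}>C(p,\kappa)$.*

*(c) Condition (G) holds if $\gamma\ge3+2\ln(1/p)$, and hence for every $p$ if $\kappa\ge3/2$. For fixed $p$, it fails when $\kappa$ is small enough.*

### B. Symmetric channels with background noise

With background noise, an event no longer resets the telegraph filter, and the renewal argument is lost. For two symmetric channels the same bound follows by a different method. Let the promoter be binary and consider:

- **(P)** two conditionally independent Poisson outputs $Y^+,Y^-$ with intensities $r+X$ and $r+1-X$, for any dark current $r>0$;
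- **(W)** the Gaussian output $dY_t=\sqrt{\mathsf{snr}}\,(2X_t-1)\,dt+dW_t$, with $W$ an independent Brownian motion.

For either channel, let $C^{\rm sym}(\kappa)$ be the MIR of the $(\tfrac12,\kappa)$-telegraph.

**Theorem 5.** *On the channels (P) and (W), every binary promoter with $\sigma<\infty$ and any $p$ satisfies $\bar{\mathbb I}\le C^{\rm sym}(\nu+\sigma/4)$.*

For (W), the MIR equals $\mathsf{snr}/2$ times the long-run filtering error of $2X-1$, and this error is known for the telegraph [15], [16]. Writing it with modified Bessel functions, the capacity of binary equilibrium inputs with switching frequency $\nu$ is
$$\mathsf{snr}\,\frac{K_0(2\nu/\mathsf{snr})}{K_0(2\nu/\mathsf{snr})+K_1(2\nu/\mathsf{snr})}.$$
Among these inputs, the symmetric telegraph is the hardest to filter at every signal-to-noise ratio.

## V. Application – Transcriptional bursting

Equilibrium binding of transcription factors satisfies detailed balance, as does any kinetic scheme whose graph is a tree. For binary promoters of these kinds, extra binding sites or refractory states cannot raise the MI at given mean sojourn times. By Theorem 2, a gain requires a net current between two states of equal activity.

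For rare bursts the cost is explicit. Let $n=p/\nu$ be the mean number of transcripts per burst and $\Sigma=\sigma/\nu$ the internal entropy production per burst. Fix both and let $p\to0$, with $\kappa=\nu(1+\Sigma/4)$.

The density $f_\kappa$ is a mixture of two exponentials. The slow one has rate of order $p$ and weight $A/a=\kappa/(\kappa+p)+O(p)$, and the fast one has rate of order one. The entropy of a two-component mixture is within $\ln2$ of the weighted mean of the component entropies. Hence (1) and Theorem 2 bound the information per transcript:
$$\frac{\bar{\mathbb I}}p\ \le\ \frac{4+\Sigma}{4+\Sigma+4n}\,\ln\frac1p+O(1).$$
At equilibrium the optimal coefficient is exactly $1/(1+n)$. For $n>1$, doubling it requires $\Sigma\ge4(n+1)/(n-1)$, which is more than $4\,k_BT$ of dissipation per burst.

## VI. Conclusion

Without dark current, the telegraph maximizes the MI among all binary equilibrium promoters with given mean sojourn times. Internal entropy production $\sigma$ is worth at most an extra switching frequency $\sigma/4$, and for the MIR this is exact to first order.

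Three problems remain open. The first is the exact capacity far from equilibrium, including the question of [7] with unlimited dissipation. The second is the single-output Poisson channel with a fixed dark current, which lacks the symmetry used in Theorem 5. The third concerns promoters that are reset by transcription, as in the example of [1].

## Appendix: Proofs

### A. Proof of Lemma 1

Put $g=b-\chi>0$ and $\theta=b(b-1)$. Since $H1=H^\dagger1=\chi$,
$$(\partial_t+b)^2V=\langle g,e^{-tH}g\rangle=\mathbb E\,e^{F},\qquad F=\ln g(Z_0)+\ln g(Z_t)-\int_0^tX_s\,ds.\tag{5}$$
We bound $\mathbb Ee^F$ by a change of measure to a stationary chain with law $\pi g^2/N$.

*New fluxes.* If $|\chi_x-\chi_y|=1$, then $g_xg_y=\theta$, and we set $Q_{xy}=\theta J_{xy}$. For any other pair, the two fluxes are both zero or both positive, because $\sigma<\infty$. If they are zero, set $Q_{xy}=Q_{yx}=0$. Otherwise, order the pair so that $J_{xy}=ce^{\alpha}$ and $J_{yx}=ce^{-\alpha}$ with $\alpha\ge0$. Put $m=g_xg_y$, define $\beta\ge0$ by $m\sinh\beta=\theta\sinh\alpha$, and set
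$$Q_{xy}=mce^{\beta},\qquad Q_{yx}=mce^{-\beta}.$$
In all cases $Q_{xy}-Q_{yx}=\theta(J_{xy}-J_{yx})$, so inflow equals outflow at every state. The chain with rates $Q_{xy}/(\pi_xg_x^2)$ therefore has stationary law $\pi g^2/N$. Let $\tilde{\mathbb P}$ be its stationary path law on $[0,t]$.

*Change of measure.* The relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is
$$\tilde{\mathbb E}\ln\frac{g(Z_0)^2}N+\frac tN\,\Theta,\qquad \Theta=\sum_{x\ne y}\Big[Q_{xy}\ln\frac{Q_{xy}}{g_x^2J_{xy}}-Q_{xy}+g_x^2J_{xy}\Big].$$
Jensen's inequality gives
$$\ln\mathbb E\,e^F\ \ge\ \tilde{\mathbb E}\Big[F-\ln\frac{d\tilde{\mathbb P}}{d\mathbb P}\Big]=\ln N-\frac tN\big(\mathbb E[X_0(b-X_0)^2]+\Theta\big).\tag{6}$$

It remains to show $\Theta\le\nu+\sigma/4$. Define
$$r_{xy}=Q_{xy}\ln\frac{Q_{xy}}{g_xg_yJ_{xy}}-Q_{xy}+g_xg_yJ_{xy}.$$
Then
$$\Theta=\sum_{x\ne y} r_{xy}+\sum_{x\ne y} Q_{xy}\ln\frac{g_y}{g_x}+\sum_{x\ne y} J_{xy}\,g_x(g_x-g_y).$$
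The second sum vanishes by flux balance, and the third equals $\mathcal E(g)=\nu$.

*Cost of one pair* (cf. [13]). We have $r_{xy}=0$ if $|\chi_x-\chi_y|=1$ or $\alpha=0$. For the remaining pairs,
$$r_{xy}+r_{yx}=2mc\int_{\sinh\alpha}^{\sinh\beta}(\operatorname{arsinh}v-\alpha)\,dv .$$
By concavity, $\operatorname{arsinh}v\le\alpha v/\sinh\alpha$ for $v\ge\sinh\alpha$, and the reverse holds for $0\le v\le\sinh\alpha$. For either order of the integration limits, this gives
$$r_{xy}+r_{yx}\le\frac{mc\,\alpha}{\sinh\alpha}(\sinh\beta-\sinh\alpha)^2=c\,\alpha\sinh\alpha\;\frac{(\theta-m)^2}m .$$
The last factor is convex in $m\in[(b-1)^2,b^2]$ and equals $1$ at both endpoints, so it is at most $1$. The pair contributes $4c\,\alpha\sinh\alpha$ to $\sigma$. Hence $\sum r_{xy}\le\sigma/4$. ∎

### B. Proof of Theorem 1

Take $a,b$ from $P_\kappa$ and put $R=\mathbb E[(X_0-a)(b-X_0)^2]+\kappa$. Lemma 1 gives
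$$(\partial_t+b)^2V\ \ge\ Ne^{-at}e^{-tR/N}\ \ge\ e^{-at}(N-tR).\tag{7}$$

For the telegraph, the identities $ab=\kappa/q$ and $(1-a)(b-1)=\kappa/p$ say that $Hg=ag$. Its value of $R$ is therefore $\langle g,(H-a)g\rangle=0$. By (5), $(\partial_t+b)^2V_\kappa=N_\kappa e^{-at}$, where $N_\kappa$ is its value of $N$.

The two inputs have the same mean. Subtracting from $(b-x)^2$ and $(x-a)(b-x)^2$ their linear interpolants at $x=0,1$, we obtain
$$N-N_\kappa=-\mathbb E[X_0(1-X_0)],\qquad R=\mathbb E[X_0(1-X_0)(2b+a-1-X_0)].$$

The difference $U=V-V_\kappa$ has $U(0)=U'(0)=0$. Hence
$$U=(te^{-bt})*(\partial_t+b)^2U\ \ge\ (N-N_\kappa)(w'+aw)-Rw,$$
where we used $(te^{-bt})*e^{-at}=w'+aw$. Since $a+b=1+\gamma$, this is (2). ∎

### C. Proof of Proposition 1

Given $X$, the arrival times $t_1<\dots<t_n$ in $[0,T]$ have density $e^{-\int_0^TX}\prod_iX_{t_i}$. Its expected logarithm is $T(\mathbb E\phi(X_0)-p)$.

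The telegraph output has density $j_\kappa=V_\kappa(T)$ if $n=0$, and otherwise
$$j_\kappa=p\,S_\kappa(t_1)\,S_\kappa(T-t_n)\prod_{i<n}f_\kappa(t_{i+1}-t_i).$$
Therefore
$$\mathbb I_T=T(\mathbb E\phi(X_0)-p)-\mathbb E\ln j_\kappa(Y)-D_T .$$

By stationarity, $t_1$ and $T-t_n$ both have subprobability density $-V'$ on $[0,T]$. Since $V''(t)=\mathbb E[X_0X_te^{-\int_0^tX}]$, the mean number of gaps $t_{i+1}-t_i$ in $dt$ is $(T-t)V''(t)\,dt$. Thus
$$\begin{aligned}-\mathbb E\ln j_\kappa(Y)={}&-V(T)\ln V_\kappa(T)-(1-V(T))\ln p\\&+2\int_0^TV'\ln S_\kappa\,dt-\int_0^T(T-t)V''\ell_\kappa\,dt .\end{aligned}$$

Subtract the same expression for the telegraph, for which $D_T=0$ and $\phi(X_0)=0$. Using $U(0)=U'(0)=0$, integration by parts gives
$$\int_0^TU'\ln S_\kappa=U(T)\ln S_\kappa(T)+\int_0^TU\Lambda_\kappa,$$
$$\int_0^T(T-t)U''\ell_\kappa=U(T)\ell_\kappa(T)+\int_0^TU\big[(T-t)\ell_\kappa''-2\ell_\kappa'\big].$$
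Since $\ell_\kappa'+\Lambda_\kappa=(\ln\Lambda_\kappa)'$, this proves (3).

The function $U$ and the logarithm in (3) are bounded, while $(1+t)\ell_\kappa''$ and $(\ln\Lambda_\kappa)'$ are integrable. Dividing by $T$ and letting $T\to\infty$ gives (4). ∎

### D. Proof of Theorem 2

Take $\kappa=\nu+\sigma/4$. Then $\phi(X_0)=0$, and $U\ge0$ by Theorem 1. So (3) and (4) give the inequalities.

Equality forces $U=0$ on an interval, and hence everywhere by analyticity. Since $V'''(0)=-\langle\chi,H\chi\rangle=-p-\nu$ and $V_\kappa'''(0)=-p-\kappa$, it follows that $\sigma=0$.

In the proof of Lemma 1 we then have $Q_{xy}=g_xg_yJ_{xy}$ for all pairs, and (6) is an equality. So $F-\ln(d\tilde{\mathbb P}/d\mathbb P)$ is almost surely constant. On the event that $Z$ stays at $x$, it equals
$$\ln N-t\big(\chi_x-(Lg)_x/g_x\big).$$
Hence $L\chi$ is a function of $\chi$. All ON states therefore have the same total rate into the OFF states, and vice versa, so $X$ is a telegraph process. The converse is immediate. ∎

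### E. Proof of Theorem 3

*The derivative.* Denote Laplace transforms by a hat. We have $\hat V_\kappa=(z+q+\gamma)/P_\kappa$, and therefore
$$\hat V_{\kappa'}-\hat V_\kappa=\frac{\kappa-\kappa'}{P_\kappa P_{\kappa'}} .\tag{8}$$
Apply (4) to each of the two telegraphs, with the other as reference:
$$\int(V_{\kappa'}-V_\kappa)\ell_\kappa''\ \le\ C(p,\kappa)-C(p,\kappa')\ \le\ \int(V_{\kappa'}-V_\kappa)\ell_{\kappa'}'' .$$
Since $\hat w=P_\kappa^{-2}$, letting $\kappa'\to\kappa$ gives $\partial_\kappa C=B_0>0$. With Theorem 2, this proves the upper bounds for both constraints.

*A three-state family.* Take one ON state $1$ and two OFF states $\pm$, with $\pi_1=p$ and $\pi_\pm=q/2$. For $0<\varepsilon\le1$ and $M\ge\nu$, set
$$J_{1,\pm}=\frac{\nu(1\pm\varepsilon)}2,\qquad J_{\pm,1}=\frac{\nu(1\mp\varepsilon)}2,\qquad J_{\pm,\mp}=M\pm\frac{\nu\varepsilon}2 .$$
These fluxes are balanced, and the switching frequency is $\nu$. In the basis $1_++1_-,\ 1_1,\ 1_+-1_-$, the form $\langle\cdot,(z+H)\,\cdot\rangle$ has the matrix
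$$G=\begin{pmatrix}qz+\nu&-\nu&\nu\varepsilon\\-\nu&p(z+1)+\nu&-\nu\varepsilon\\-\nu\varepsilon&\nu\varepsilon&qz+\nu+4M\end{pmatrix},$$
and $\hat V=(q,p,0)\,G^{-1}(q,p,0)^{\mathsf T}$. Eliminating the third coordinate gives
$$\hat V(z)=\hat V_{\kappa(z)}(z),\qquad \kappa(z)=\nu+\frac{\nu^2\varepsilon^2}{qz+\nu+4M}.$$

The output is a renewal process with density $f=V''/p$. By (8), for a constant $\kappa$,
$$\hat f-\hat f_\kappa=\frac{z^2\,(\kappa-\kappa(z))}{p\,P_\kappa P_{\kappa(z)}}.\tag{9}$$
By (1),
$$\bar{\mathbb I}-C(p,\kappa)=-p\int(f-f_\kappa)\ell_\kappa-p\int f\ln\frac f{f_\kappa}.\tag{10}$$
The last integral lies between $0$ and $\int(f-f_\kappa)^2/f_\kappa$.

Let $a_0<\nu/q$ be the value of $a$ at $\kappa=\nu$, and consider the half-plane $\operatorname{Re}z\ge-3a_0/4$. In both limits below, $\kappa\to\nu$ and $\kappa(z)\to\nu$ uniformly on this half-plane. Eventually, therefore, $|P_\kappa|$ and $|P_{\kappa(z)}|$ are at least a fixed multiple of $(1+|z|)^2$ there.

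*Internal entropy production.* Take $\varepsilon=1$, $M\to\infty$ and $\kappa=\nu+\sigma/4$. Then
$$\sigma=\nu\ln\frac{2M+\nu}{2M-\nu}=\frac{\nu^2}M+O(M^{-3}),$$
so $|\kappa-\kappa(z)|=O(\sigma^2(1+|z|))$. Thus (9) is analytic and $O(\sigma^2/(1+|z|))$ on the half-plane. Plancherel's theorem gives
$$\int_0^\infty(f-f_\kappa)^2e^{3a_0t/2}\,dt=O(\sigma^4).$$
We also have $1/f_\kappa=O(e^{3a_0t/2})$ and $\ell_\kappa=O(1+t)$. By Cauchy–Schwarz, (10) is $O(\sigma^2)$. As $M$ varies, $\sigma$ takes all small positive values, which proves the expansion of $\mathcal C$.

*Total entropy production.* Take $M=\kappa=\nu$ and $\varepsilon\to0$. Then $\sigma_{\rm tot}=5\nu\varepsilon^2+O(\varepsilon^4)$. The same argument shows that the last term of (10) is $O(\varepsilon^4)$. The first term equals $-\int U\ell_\nu''$. By (8),
$$-U=\frac{\nu^2\varepsilon^2}q\;w*e^{-5\nu t/q}+O(\varepsilon^4)\quad\text{in }L^2 .$$
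The gain is therefore a positive multiple of $\varepsilon^2$, up to $O(\varepsilon^4)$. ∎

### F. Proof of Theorem 4

**(a)** Inserting (2) into (4) gives
$$\bar{\mathbb I}-C(p,\kappa)\le\mathbb E\big[\phi(X_0)+X_0(1-X_0)\big(B_1+(2\gamma+1-X_0)B_0\big)\big].\tag{11}$$
Under (G), the right side is nonpositive.

**(b)** Let $x$ violate (G). Choose $u,v>0$ with
$$vx-u(1-x)=(x-a)(b-x),\qquad u+v\ge3+\kappa/p .$$
Take three states labelled by their activities $0,x,1$. For small $\varepsilon>0$, set $\pi_x=\varepsilon$ and $\pi_1=p-\varepsilon x$, and use the symmetric fluxes
$$J_{x1}=\varepsilon u,\qquad J_{x0}=\varepsilon v,\qquad J_{01}=\kappa-\varepsilon\big(u(1-x)^2+vx^2\big).$$
This is an equilibrium promoter with mean $p$ and $\nu=\kappa$. The right side of (11) is a positive multiple of $\varepsilon$. It suffices to show that (11) is an equality up to $O(\varepsilon^2)$. The two losses come from (7) and from $\bar D$.

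*The loss in (7).* The function $(H-a)g$ vanishes at $x$ and is $O(\varepsilon)$ at $0$ and $1$. The operator $H$ is self-adjoint and nonnegative, and for $\lambda\ge0$,
$$\big|e^{-t\lambda}-e^{-at}(1-t(\lambda-a))\big|\le t^2(\lambda-a)^2/2 .$$
Hence $\langle g,e^{-tH}g\rangle=e^{-at}(N-tR)+O(\varepsilon^2t^2)$. So (2) is an equality up to $O(\varepsilon^2t^2)$, and this error contributes $O(\varepsilon^2)$ to (4).

*The loss from $\bar D$.* Let $\rho$ be the conditional law of $Z_t$ given $Y_{[0,t]}$. Up to normalization, it solves $\rho'=-\rho H$ between arrivals and is multiplied by $\chi$ at arrivals.

Choose a constant $K$ such that, for small $\varepsilon$, we have $K\pi_1\ge1$, $L_{0x}\le K\varepsilon L_{01}$ and $L_{1x}\le K\varepsilon$. For the unnormalized solution, $y=\rho_x-K\varepsilon\rho_1$ starts nonpositive and satisfies $y'\le-(u+v)y$. It does not increase at arrivals. Thus $\rho_x\le K\varepsilon\rho_1$ at all times.

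Consequently, between arrivals the normalized filter satisfies
$$\rho_1'=(\rho_1-a)(\rho_1-b)+O(\varepsilon).$$
It starts at $p+O(\varepsilon)$ and restarts at $1+O(\varepsilon)$ after each arrival. The telegraph filter $m_t\ge a$, run on the same arrivals, obeys the same rules without the error terms. Therefore
$$(\rho_1-m)'=(\rho_1+m-a-b)(\rho_1-m)+O(\varepsilon).$$
The coefficient is at most $\Lambda_\kappa(\tau)-a-(b-1)$, where $\tau$ is the time since the last restart. Since $\Lambda_\kappa-a$ is integrable and $b>1$, we get $\rho_1-m=O(\varepsilon)$ uniformly in time.

The intensity $\lambda=\rho_1+x\rho_x$ of $Y$ is thus $m+O(\varepsilon)$. Hence
$$D_T=\int_0^T\mathbb E\Big[\lambda\ln\frac\lambda m-\lambda+m\Big]dt\le\int_0^T\frac{\mathbb E(\lambda-m)^2}a\,dt=O(\varepsilon^2T).$$

**(c)** We have $0\le w'+aw\le b^{-2}$ and $w\le tb^{-2}$. Also $\int\ell_\kappa''\le b$ and $\int t\,\ell_\kappa''=\ln(1/A)$. Hence
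$$0\le B_1+aB_0\le\frac1b,\qquad B_0\le\frac{\ln(1/A)}{b^2}.$$

Suppose $\gamma\ge3+2\ln(1/p)$. From $b-1<\gamma<b$ and $ab=p\gamma$ we get $A\ge p(1-1/b)^2\ge4p/9$. So $1+2\ln(1/A)\le b$. The left side of (G) is then at most
$$\frac1b+2bB_0+(1-x)B_0\ \le\ 1+\frac{1-x}2\ \le\ \frac{-\ln x}{1-x}.$$
Moreover $pq\,(3+2\ln(1/p))\le3/4+2/e<3/2$, so $\kappa\ge3/2$ suffices.

For the last claim, the left side of (G) is at least $(1-x)B_0$, because $2\gamma\ge a$. As $\kappa\to0$, we have $a\sim p\gamma$, $b\to1$ and $A\sim pq\gamma^2$. Furthermore,
$$\ell_\kappa''(t)=\frac{(b-a)^2}4\operatorname{sech}^2\frac{(b-a)(t-t_0)}2,\qquad t_0=\frac{\ln((1-A)/A)}{b-a}\sim2\ln\frac1\kappa .$$
Since $w(t)\ge e^{-at}(tb^{-2}-2b^{-3})$ and $at_0\to0$, integrating over $[t_0,t_0+1]$ shows that $B_0\to\infty$. So (G) fails. ∎

### G. Proof of Theorem 5

Put $\xi=2\chi-1$, $\kappa=\nu+\sigma/4$ and $k=2\kappa$. The $(\frac12,\kappa)$-telegraph flips at rate $k$.

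*Step 1: the telegraph filter.* For (P), let $R_t=\delta(Y_t^+-Y_t^-)$ with $\delta=\frac12\ln(1+1/r)$. For (W), let $R_t=\sqrt{\mathsf{snr}}\,Y_t$. Relative to a measure that does not depend on the input, the channel likelihood is $\exp\int\xi(Z_t)\,dR_t$. Its expected logarithm is $c_0T$ for every input, with $c_0=\delta$ or $c_0=\mathsf{snr}$.

Write the two unnormalized weights of the telegraph filter as $e^{c_t\pm\alpha_t}$. The filter equations are $d(c\pm\alpha)=\pm dR+k(e^{\mp2\alpha}-1)\,dt$, so
$$d\alpha=dR-k\sinh2\alpha\,dt,\qquad dc=k(\cosh2\alpha-1)\,dt,\qquad\alpha_0=0 .$$
The density of the telegraph output is the sum of the two weights. Nonnegativity of relative entropy gives
$$\mathbb I_T\le c_0T-\mathbb E\ln\cosh\alpha_T-k\int_0^T\mathbb E[\cosh2\alpha_t-1]\,dt,\tag{12}$$
with equality for the telegraph input.

*Step 2: stationary equations.* While $\xi(Z_t)=\pm1$, the process $\alpha$ has generator $\mathcal G_\pm=\mathcal A_\pm-k\sinh(2\alpha)\,\partial_\alpha$. For (P),
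$$\mathcal A_\pm f=(r+1)\big(f(\cdot\pm\delta)-f\big)+r\big(f(\cdot\mp\delta)-f\big),$$
and for (W), $\mathcal A_\pm f=\mathsf{snr}\,(\pm f'+f''/2)$.

For each $n$, the function $\mathcal G_\pm\cosh n\alpha+\cosh n\alpha$ is bounded above. So all exponential moments of $\alpha_t$ are bounded in $t$. Along a common subsequence, the time-averaged laws of $(Z,\alpha)$ converge with these moments, both for the given input and for the telegraph input. These moments justify all integrations below.

Call the first limit $\pi_y\rho_y(d\alpha)$. By symmetry, the conditional laws in the second are $\bar\mu\pm\mu$, where $\bar\mu$ is even and $\mu$ is an odd signed measure. For smooth $f$ with bounded derivatives, Dynkin's formula gives
$$\rho_y(\mathcal G_{\xi_y}f)=-(L^\dagger\rho)_y(f),\qquad(\bar\mu\pm\mu)(\mathcal G_\pm f)=\pm2k\,\mu(f).\tag{13}$$
By (12),
$$C^{\rm sym}(\kappa)-\bar{\mathbb I}\ \ge\ \Gamma:=k\Big(\sum_y\pi_y\rho_y-\bar\mu\Big)(\cosh2\alpha).$$

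We show that $\Gamma\ge0$. Define
$$[\eta,\eta']=-\iint\ln\cosh(\alpha-\beta)\,\eta(d\alpha)\,\eta'(d\beta).$$
Up to functions of one variable, the kernel equals $\sum_{n\ge1}(\tanh\alpha\tanh\beta)^n/n$. So this form is positive semidefinite on signed measures of mass zero. Put
$$\eta_y=\rho_y-\bar\mu-\xi_y\mu,\qquad e_y=[\eta_y,\mu],\qquad m=[\mu,\mu]\ge0,$$
and let $u=L\xi+2k\xi$ and $u^\dagger=L^\dagger\xi+2k\xi$.

*Step 3: an identity for $\Gamma$.* Superscripts indicate the variable on which a generator acts. Since $\mathcal A_\pm$ is translation invariant,
$$(\mathcal G_\pm^\alpha-\mathcal G_\pm^\beta)\ln\cosh(\alpha+\beta)=-k(\cosh2\alpha-\cosh2\beta).$$
Take the sign $\xi_y$, integrate against $\pi_y\rho_y(d\alpha)(\bar\mu+\xi_y\mu)(d\beta)$, and sum over $y$. By (13) and the oddness of $\mu$,
$$\Gamma=\sum_y\pi_yu_y\iint\ln\cosh(\alpha+\beta)\,\rho_y(d\alpha)\mu(d\beta)=\sum_y\pi_yu_y[\rho_y,\mu].$$
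Parity gives $[\bar\mu,\mu]=0$, and $\langle u,\xi\rangle=2k-4\nu=\sigma$. Therefore
$$\Gamma=\sigma m+\langle u,e\rangle.\tag{14}$$

*Step 4: an energy inequality.* Direct calculation gives
$$\begin{aligned}-(\mathcal G_\pm^\alpha+\mathcal G_\pm^\beta)\ln\cosh(\alpha-\beta)={}&k(\cosh2\alpha+\cosh2\beta)-\psi(\alpha-\beta)\\&-2k\,\frac{1+\tanh\alpha\tanh\beta}{1-\tanh\alpha\tanh\beta}.\end{aligned}$$
For (W), $\psi=\mathsf{snr}\cdot\operatorname{sech}^2$. For (P), $\psi$ is $2r+1$ times the convolution on $\mathbb R$ of $(\delta-|\cdot|)_+$ with $\operatorname{sech}^2$. Both have nonnegative Fourier transforms. The fraction is a positive semidefinite kernel by its power series. Since $\eta_y$ has mass zero, the right side has a nonpositive integral against $\eta_y\otimes\eta_y$.

By (13), $\eta_y(\mathcal G_{\xi_y}f)=-(L^\dagger\eta)_y(f)-u_y^\dagger\mu(f)$. Hence $[(L^\dagger\eta)_y,\eta_y]+u^\dagger_ye_y\ge0$. Averaging over $\pi$ gives
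$$\langle u^\dagger,e\rangle\ \ge\ \mathcal D:=\tfrac12\sum_{x\ne y}J_{xy}[\eta_x-\eta_y,\eta_x-\eta_y].\tag{15}$$
Cauchy–Schwarz for the form $[\cdot,\cdot]$ also gives $\mathcal E(e)\le m\mathcal D$.

*Step 5: the irreversible part.* By flux balance,
$$\langle u-u^\dagger,e\rangle=\sum_{\{x,y\}}(J_{xy}-J_{yx})(e_x-e_y)(\xi_x+\xi_y).$$
Only pairs with $\xi_x=\xi_y$ contribute. Using $(J-J')\ln(J/J')\ge2(J-J')^2/(J+J')$ and Cauchy–Schwarz,
$$|\langle u-u^\dagger,e\rangle|\le2\sqrt{\sigma\,\mathcal E(e)}\le2\sqrt{\sigma m\mathcal D}.$$
Combining this with (14) and (15),
$$\Gamma\ \ge\ \sigma m+\mathcal D-2\sqrt{\sigma m\mathcal D}=\big(\sqrt{\sigma m}-\sqrt{\mathcal D}\big)^2\ge0 .\qquad∎$$
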